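# Poisoning Many Targets at Once: Optimal Rates and the Role of Secrecy

Claude

*Autonomous unpublished manuscript*

## Abstract

For a class of VC dimension $d$, an adversary who knows one test point can force constant error on it by replacing a fraction $\eta\approx 1/d$ of the training set. Forcing constant error on the whole population takes a constant fraction. We study an adversary who knows $k$ test points and attacks them all with one poisoned sample, and show that poisoning has no economies of scale: the critical budget is $\Theta(\min\{1,k/d\})$. The upper bound comes from a simple learner, empirical risk minimization after flipping a random number of labels, whose mistake bound grows by only two per poisoned example.

In the realizable case the optimal error is $\widetilde\Theta(\min\{1,\,d\eta,\,\eta+\sqrt{d\eta/k}\})$. In the agnostic case the learner attains excess error $O(\eta+(d\eta/k)^{1/3})$. For $k\ge(d\eta)^{-2}$, no learner with a visible seed does better, for any class or sample size. A hidden seed can improve the exponent from $1/3$ to $1/2$. Thus the equivalence of public and private randomness, which Chornomaz, Koren, Moran, and Waknine proved for one target, fails for many.

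## 1 Introduction

Consider a lender that trains a model on repayment records, and a fraud ring that can plant false records and has many applications pending. Suppose that a thousand false records suffice to get one application misjudged. Does a hundred applications take a hundred times as many? A record has many features, so it can be crafted to resemble many applications at once, and the same thousand records might do all the work.

Learning theory covers the two extremes. If the adversary cares about one test point, the tolerable fraction of poison is about $1/d$ (Hanneke et al., 2022; Chornomaz et al., 2025), which is negligible for a large model. If the adversary cares about the population error, a constant fraction is tolerable (Bshouty et al., 2002). This paper treats the range between them.

### 1.1 Main Results

Fix a binary class $\mathcal H$ of VC dimension $d\ge2$. Formal definitions appear in Section 4.

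> **Learning under $k$-Target Poisoning**
>
> 1. A distribution $\mathcal D$ over labeled examples is fixed.
> 2. A sample $S\sim\mathcal D^n$ and targets $Q\sim\mathcal D^k$ are drawn independently.
> 3. Knowing $S$ and $Q$, the adversary replaces at most $q=\lfloor\eta n\rfloor$ training examples.
> 4. The learner sees only the resulting sample and outputs a hypothesis.
> 5. Its error is the fraction of $Q$ that the hypothesis misclassifies.

The *excess error* is the expected error minus $\mathrm{opt}$, the least population loss in $\mathcal H$. The learner's randomness is *public* if the adversary sees the seed in step 3, and *private* otherwise. Under *label poisoning*, the adversary may change only labels.

For $k=1$, Hanneke et al. (2022) found the realizable rate $\Theta(d\eta)$, and Chornomaz et al. (2025) found the agnostic rate $\widetilde\Theta(\sqrt{d\eta})$. Both upper bounds are vacuous when $\eta\ge1/d$. Uniform convergence gives $O(\eta+\sqrt{d/k})$, which is vacuous when $k\le d$.

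> **Main Question.** Can the poison that defeats one prediction defeat $k$ predictions? How does the optimal error depend on $k$?

**Theorem 1 (Main Result).** *There is a randomized proper learner that makes one call to an empirical risk minimizer (ERM), knows neither $k$ nor $q$, and has the following guarantee with public randomness. For every $\mathcal D$ and $k\le n/5$, its expected number of mistakes on the targets is at most*
$$k\Big(\mathrm{opt}+O\big(\sqrt{d/n}\big)\Big)+2q.$$
*Moreover, for all $k$ and $\eta$:*

- *(Upper Bound) Run on a private random subsample of suitable size, it has excess error $O\big(\eta+(d\eta/k)^{1/3}\big)$ for all sufficiently large $n$.*
- *(Lower Bound) For every $n$, every learner has worst-case excess error $\Omega(\min\{1,\eta+d\eta/k\})$.*

*In particular, the optimal excess error tends to zero if and only if $\eta/\min\{1,k/d\}$ does.*

So for $k\le d$, attacking $k$ targets costs $k$ times as much as attacking one. This holds even on infinite domains, where a single poisoned example can encode all the targets.

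#### 1.1.1 Optimal Rates

**Theorem 2 (Realizable Case).** *For all sufficiently large $n$, the optimal error on realizable distributions is*
$$\widetilde\Theta\Big(\min\big\{1,\ d\eta,\ \eta+\sqrt{d\eta/k}\big\}\Big).$$
*The upper bound is attained by a deterministic learner. The lower bound holds for private randomness and label poisoning. They differ by at most the square root of a logarithm.*

For the agnostic case, define
$$\rho(d)=\min\Big\{1,\ \eta+\frac{\sqrt{d\eta}}{k^{1/4}},\ \eta+\Big(\frac{d\eta}{k}\Big)^{1/3}\Big\}.$$
The cube root is the smaller of the last two terms when $k\ge(d\eta)^{-2}$. This includes every $k$ once $\eta\ge1/d$.

**Theorem 3 (Agnostic Case, Public Randomness).** *For every $n$, every learner with public randomness has worst-case excess error $\Omega(\rho(d))$, even under label poisoning. Conversely, learners with public randomness attain:*

*(a) $O(\rho(d))$ if $k\ge(d\eta)^{-2}$, at sample size $n=5\lceil d^{1/3}(k/\eta)^{2/3}\rceil$;*

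*(b) $O(\rho(d\log(e/\eta)))$ under label poisoning, for all $k$ and all sufficiently large $n$;*

*(c) $O(\rho(\log|\mathcal H|))$ if $\mathcal H$ is finite, for all $k$ and all sufficiently large $n$.*

#### 1.1.2 The Role of Secrecy

For one target, Chornomaz et al. (2025) convert any learner with private randomness into an equally good learner with public randomness. No such conversion exists for many targets.

**Theorem 4 (Private Randomness).** *For all sufficiently large $n$:*

*(a) For the class of all functions on $d$ points and $k\le d$, a learner with private randomness attains excess error $O(\sqrt{d\eta\log d/k})$.*

*(b) There are an absolute constant $C$ and a class of VC dimension $d$ such that, if $k\ge C(d\eta)^{-2}$, every proper learner with private randomness has worst-case excess error $\Omega(\rho(d))$.*

For example, take $k=d$ and $\eta=1/d$ for the class in (a). The optimal excess error is $\Theta(d^{-1/3})$ with a public seed and $\widetilde\Theta(d^{-1/2})$ with a private one. By (b), the upper bound in Theorem 1 is nevertheless the best general bound for proper learners in its range.

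**What remains open.** We do not determine the agnostic rate of improper learners with private randomness for general classes. For $k\ge(d\eta)^{-2}$, our bounds have exponents $1/2$ and $1/3$ in $d\eta/k$. Also, for infinite classes and unrestricted replacements, we match the public lower bound only in the range and at the sample size of Theorem 3(a).

### Organization

Section 2 explains the main ideas and Section 3 reviews earlier work. Section 4 gives definitions and the standard facts we use. Section 5 contains the proofs.

## 2 Technical Overview

### 2.1 Lower Bound

**Where the cube root comes from.** Take $d$ equally likely coins with biases spread over $[-\varepsilon,\varepsilon]$, and let $k\le d$. Suppose the learner compares each empirical bias with a public threshold. The adversary attacks only the fraction $\varphi$ of targets whose coins lie closest to their thresholds. Each costs about $\varphi\varepsilon/d$, so the budget allows $\varphi^2k\varepsilon/d\approx\eta$. Setting $\varphi=\varepsilon$ gives $\varepsilon^3\approx d\eta/k$. If the thresholds are hidden, the adversary cannot tell which targets are cheap.

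**Arbitrary learners.** A learner may couple the coins so that changing one prediction undoes another. Single-target attacks therefore cannot simply be combined. Instead, we charge the adversary a price for each flipped label and let it maximize profit.

The learner composed with this attack must still be accurate. As the bias of one coin sweeps from $-\varepsilon$ to $\varepsilon$, the attacked prediction on that coin must therefore switch. Near the switch there are two almost equally profitable attacks that disagree on the coin, and a target on that coin breaks the tie against the learner. This holds for a typical target, all within a single attack.

### 2.2 Upper Bound

**Why existing learners fail.** The single-target learners rely on subsamples of size at least $d$ that are likely to contain no poison. Such subsamples are unavailable when $\eta\gg1/d$.

Plain ERM fails too. Take infinitely many ordinary points and add a special point $x_B$ for each set $B$ of $d$ ordinary points. Let the class consist of the empty set and the sets $B\cup\{x_B\}$. Its VC dimension is $d$. If the data are negative examples spread over the ordinary points, one positive example at $x_B$ makes ERM misclassify all $d$ targets in $B$.

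**A learner that attacks itself.** A hypothesis that the adversary can promote must be a near-minimizer of the learner's objective. If it errs unusually often on $Q$, then adding $Q$ to the training set *with flipped labels* would lower the minimum by an unusual amount.

Our learner has already flipped a random number of its own examples, and these have the same distribution as the targets. Uniform convergence bounds the total decrease of the minimum over all possible numbers of flips. At a random number of flips, the decrease caused by $k$ more is therefore small.

## 3 Related Work

Untargeted poisoning was studied by Kearns and Li (1993) and by Bshouty et al. (2002), whose nasty noise model corresponds to $k\to\infty$. Blanc (2026) determined the optimal constants for randomized hypotheses in these models; see also Klivans et al. (2026) for efficient algorithms.

Gao et al. (2021) formalized learning under instance-targeted poisoning, building on the ensembles of Levine and Feizi (2021). The closest works to ours are Hanneke et al. (2022) and Chornomaz et al. (2025). Our realizable lower bound adapts the light-point construction of the former. Our agnostic lower bound uses independent coins with a prior like that of the latter; the priced attack is the new ingredient.

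Jia et al. (2022) and Chen et al. (2022) compute *collective certificates*, which bound how many predictions of a given nearest-neighbor or bagged classifier one poisoned sample can change. Their threat model is essentially ours, but they do not derive learning rates. Jagielski et al. (2021) study attacks on a subpopulation.

Perturbing an objective to stabilize its minimizer is the idea behind follow-the-perturbed-leader (Kalai and Vempala, 2005). In smoothed online learning, Haghtalab et al. (2022) perturb with a random number of randomly labeled examples, and Voitovych et al. (2026) put Gaussian weights on observed points. Rosenfeld et al. (2020) use random label flips to certify single predictions. We have not found the telescoping argument of Section 5.1 in this literature.

Parts (b) and (c) of Theorem 3 use a familiar method, noisy selection from a finite cover (Dagan and Feldman, 2020; Chornomaz et al., 2025). Their analysis follows the principle that private selection limits overfitting (Dwork et al., 2015).

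## 4 Preliminaries

Labels are $\pm1$. For $z=(x,y)$, let $\ell(h,z)=\mathbf 1[h(x)\ne y]$. Write $L_S(h)$ and $L_{\mathcal D}(h)$ for the average loss on a sample and under a distribution, and let $\mathrm{opt}=\inf_{h\in\mathcal H}L_{\mathcal D}(h)$. A distribution is *realizable* if $\mathrm{opt}=0$. A learner is *proper* if it always outputs a member of $\mathcal H$. We make the usual measurability assumptions, and all implicit constants are absolute.

Let $\operatorname{dist}$ be the unnormalized Hamming distance, and for $\eta\in(0,1)$ let $B_\eta(S)=\{S':\operatorname{dist}(S,S')\le\eta n\}$. The errors of a learner $\mathcal A$ with seed $r$, under private and public randomness respectively, are
$$\mathbb E_{S,Q}\sup_{S'\in B_\eta(S)}\mathbb E_r\,L_Q(\mathcal A_r(S'))
\qquad\text{and}\qquad
\mathbb E_{S,Q,r}\sup_{S'\in B_\eta(S)}L_Q(\mathcal A_r(S')).$$
Each is at most its value for $k=1$, since the supremum of an average is at most the average of the suprema. In lower bounds, an attack may use auxiliary variables coupled with $S$ and $Q$, because the supremum dominates every such choice.

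We use three standard facts.

**Fact A** (see Devroye and Lugosi, 2001). The quantity
$$U_n=\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^n\big(\ell(h,z_i)-L_{\mathcal D}(h)\big)\Big|$$
is $O(\sqrt{dn})$. It is nondecreasing in $n$ by Jensen's inequality.

**Fact B** (Sauer–Shelah lemma; Haussler, 1995). On $N\ge d$ points, $\mathcal H$ has at most $(eN/d)^d$ patterns. On any finite sequence of points, there is a subset of $\mathcal H$ of size at most $e(d+1)(2e/\eta)^d$ that approximates every $h\in\mathcal H$ on all but an $\eta$ fraction of the sequence.

**Fact C** (see Shalev-Shwartz and Ben-David, 2014, Chapter 28). Without poisoning, every learner has worst-case expected excess error $\Omega(\min\{1,\sqrt{d/n}\})$.

## 5 Proofs

### 5.1 Proof of Theorem 1

#### 5.1.1 Upper bound

Let $n\ge5$ and $m=\lfloor n/5\rfloor$.

> **The Learner $\mathsf{Flip}$**, on input $(z_1,\dots,z_n)$
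>
> 1. Draw $J$ uniformly from $\{0,\dots,m-1\}$.
> 2. Flip the labels of $z_1,\dots,z_J$, discard $z_{J+1},\dots,z_m$, and keep the rest.
> 3. Output any empirical risk minimizer on the result.

Flipping a label replaces $\ell$ by $1-\ell$. Hence the output minimizes
$$\Lambda_{S,J}(h)=\sum_{i=m+1}^n\ell(h,z_i)-\sum_{i=1}^J\ell(h,z_i).$$

**Theorem 5 (Main result, quantitative version).** *For all $\mathcal D$ and $k$ there is a random variable $\Gamma=\Gamma(S,Q,J)$ such that, simultaneously for all samples $S'$ of size $n$,*
$$L_Q(\mathsf{Flip}_J(S'))\le\Gamma+\frac{2\operatorname{dist}(S,S')}{\min\{k,m\}},\tag{1}$$
*and $\mathbb E\,\Gamma\le\mathrm{opt}+2U_n/m$. If $\mathcal D$ is realizable and $m\ge d$, then also $\mathbb E\,\Gamma\le\frac dm\log_2\frac{6em}{d}$.*

*Proof.* It suffices to treat $k\le m$. For $k>m$, apply the result to each $m$-element subsequence of $Q$ and average.

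Let $\hat h=\mathsf{Flip}_J(S')$. The objectives $\Lambda_{S,J}$ and $\Lambda_{S',J}$ differ pointwise by at most $\operatorname{dist}(S,S')$, so
$$\Lambda_{S,J}(\hat h)\le\inf_h\Lambda_{S,J}(h)+2\operatorname{dist}(S,S').$$
Writing $kL_Q(\hat h)=\Lambda_{S,J}(\hat h)-\big[\Lambda_{S,J}(\hat h)-kL_Q(\hat h)\big]$, we obtain (1) with
$$k\Gamma=\inf_h\Lambda_{S,J}(h)-\inf_h\big[\Lambda_{S,J}(h)-kL_Q(h)\big].$$

Put $p=n-m\ge4m$. For independent examples $z_i,z_i'\sim\mathcal D$ and $j\ge0$, define
$$\phi(j)=\mathbb E\inf_h\Big[\sum_{i=1}^p\ell(h,z_i)-\sum_{i=1}^j\ell(h,z_i')\Big].$$
The targets are $k$ further independent examples, so $\mathbb E[k\Gamma\mid J=j]=\phi(j)-\phi(j+k)$. Canceling common terms gives
$$k\,\mathbb E\,\Gamma=\frac1m\sum_{j=0}^{m-1}\big(\phi(j)-\phi(j+k)\big)=\frac1m\sum_{j=0}^{k-1}\big(\phi(j)-\phi(j+m)\big).\tag{2}$$

Fix $j<k$, so that $j+m\le2m\le p$. Exchanging infimum and expectation gives $\phi(j)\le(p-j)\,\mathrm{opt}$. Replacing both sums by their means gives $\phi(j+m)\ge(p-j-m)\,\mathrm{opt}-2U_n$. Each term in the last sum of (2) is therefore at most $m\,\mathrm{opt}+2U_n$, which proves the first bound.

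Now let $\mathcal D$ be realizable, so that $\phi(j)\le0$. Let $X(h)$ be the number of errors of $h$ on $2m$ independent examples minus its number of errors on $4m$ others. Since losses are nonnegative, $-\phi(j+m)\le\mathbb E\sup_hX(h)$.

Generate these examples by drawing $2m$ triples and assigning a uniformly random member of each triple to the first group. Condition on the triples and fix $h$. The triples contribute independently to $X(h)$. A triple containing exactly one error contributes $+1$ with probability $1/3$ and $-1$ otherwise, and any other triple contributes at most $0$. Hence $\mathbb E\,2^{X(h)}\le1$. Summing over the patterns in Fact B and applying Jensen's inequality gives
$$\mathbb E\sup_hX(h)\le d\log_2(6em/d).$$
Substituting into (2) proves the second bound. ∎

The first bound used only that $\ell\in[0,1]$. It therefore holds for any bounded loss, with the learner defined as a minimizer of $\Lambda$.

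Theorem 5 and Fact A give the mistake bound in Theorem 1. For the upper bound, let $N=5m\le n$, where $m$ is now a free parameter. Run $\mathsf{Flip}$ on a private, uniformly random set $I$ of $N$ positions. For every $S'\in B_\eta(S)$ we have $\mathbb E_I\operatorname{dist}(S_I,S'_I)\le\eta N$. By (1), the error is at most
$$\mathbb E\,\Gamma+\frac{10\eta m}{k}+10\eta.\tag{3}$$
Taking $m=\lceil d^{1/3}(k/\eta)^{2/3}\rceil$ gives excess error $O(\eta+(d\eta/k)^{1/3})$.

#### 5.1.2 Lower bound

The next lemma implies the lower bound in Theorem 1.

**Lemma 6.** *For every $n$ and every learner with private randomness, label poisoning forces error $\Omega(\min\{1,d\eta,\eta+\sqrt{d\eta/k}\})$ on some realizable distribution.*

*Proof.* From a shattered set, take $a\le d-1$ *light* points, each of mass $p$ and with an independent uniform label. Put the remaining mass on one more point of the set, labeled $+1$.

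Let $T$ be the set of light points that occur in $Q$. If at most $\eta n$ training examples fall in $T$, the adversary labels all of them $+1$. This event depends only on the unlabeled points. When it occurs, the poisoned sample is independent of the true labels on $T$, so each target in $T$ is misclassified with probability $1/2$.

Given that a particular target is light, the expected number of training examples in $T$ is at most $np\min\{a,1+kap\}$. If this is at most $\eta n/2$, then by Markov's inequality the error is at least $ap/4$.

The choice $a=1$, $p=\eta/2$ gives error at least $\eta/8$. The choice
$$a=d-1,\qquad p=\tfrac14\min\big\{1/a,\ \eta,\ \sqrt{\eta/(ka)}\big\}$$
gives error $\Omega(\min\{1,d\eta,\sqrt{d\eta/k}\})$. Take the better choice, and fix labels that attain at least the average error. ∎

### 5.2 Proof of Theorem 2

The lower bound is Lemma 6. For the upper bound, we may assume $\delta=d\eta/k\le1$. Use (3) with the realizable bound on $\mathbb E\,\Gamma$ and $m=\lceil d\sqrt{\log(e/\delta)/\delta}\rceil$. The error is
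$$O\big(\eta+\sqrt{\delta\log(e/\delta)}\big).$$
To remove the randomness, take the majority vote over all pairs $(I,J)$. The vote errs on a target only if at least half of the voters do, so for every $S'$ the error at most doubles.

Finally, Hanneke et al. (2022) give a deterministic learner with realizable error $O(d\eta)$ for $k=1$ and all sufficiently large $n$. By Section 4, that bound holds for every $k$. Use whichever learner has the smaller bound. ∎

### 5.3 Proof of Theorem 3

#### 5.3.1 Upper bound

For (a), run $\mathsf{Flip}$ on the whole sample. Inequality (1) holds for every seed, so (3) holds with public randomness when $n=5m$.

For (c), let $G=\mathcal H$. For (b), let $G$ be the cover from Fact B on the unlabeled training points, which label poisoning cannot change. In both cases $\min_GL_S\le\min_{\mathcal H}L_S+\eta$. Let $M$ be the corresponding bound on $|G|$.

Fix $t>0$. The seed consists of independent standard exponential variables $\xi_h$, one for each $h\in G$. The learner outputs a maximizer of $\xi_h-tL_{S'}(h)$.

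Put $\kappa=2t\eta$. Let $\mathcal N$ be the set of $h\in G$ whose clean score $\xi_h-tL_S(h)$ is within $\kappa$ of the maximum. Every output that the adversary can induce lies in $\mathcal N$, and $\mathcal N$ is independent of $Q$. Each $h\in\mathcal N$ satisfies $L_S(h)\le\min_GL_S+2\eta+\max_{h'}\xi_{h'}/t$, so
$$\mathbb E\max_{h\in\mathcal N}L_{\mathcal D}(h)\le\mathrm{opt}+3\eta+\frac{1+\log M}{t}+\frac{U_n}{n}.$$

For every real $s$ we have $\mathbb P(\xi_h\ge s-\kappa)\le e^\kappa\,\mathbb P(\xi_h\ge s)$. Conditioning on $S$ and the other noise variables shows that $h$ is at most $e^\kappa$ times as likely to lie in $\mathcal N$ as to have the best clean score. Hence $\mathbb E|\mathcal N|\le e^\kappa$ and $\mathbb E\log|\mathcal N|\le\kappa$. By Hoeffding's maximal inequality,
$$\mathbb E\max_{h\in\mathcal N}\big(L_Q(h)-L_{\mathcal D}(h)\big)\le\mathbb E\sqrt{\frac{\log|\mathcal N|}{2k}}\le\frac{\min\{\kappa,\sqrt\kappa\}}{\sqrt k}.$$
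Here the bound $\sqrt\kappa$ is Jensen's inequality, and the bound $\kappa$ uses $\sqrt{(\log s)/2}\le\log s$ for positive integers $s$.

Add the two estimates and write $D=1+\log M$. Choosing the better of $t=(D\sqrt k/\eta)^{1/2}$ and $t=D^{2/3}(k/\eta)^{1/3}$ gives excess error $O(\rho(D)+\sqrt{d/n})$. This proves (b) and (c). ∎

#### 5.3.2 Lower bound

Lemma 6 supplies the term $\eta$. It remains to prove a lower bound of $\Omega(\varepsilon)$, where
$$\varepsilon=\tfrac16\min\big\{1,\ \sqrt{d\eta}\,k^{-1/4},\ (d\eta/k)^{1/3}\big\}.$$
If $n<d/\varepsilon^2$, this follows from Fact C. So assume $n\ge d/\varepsilon^2$, and set
$$b=\lfloor\eta n/7\rfloor,\qquad t=\lceil\varepsilon^2n/d\rceil,\qquad\lambda=\frac1{2t},\qquad M=\frac{5\varepsilon n}{d}.$$
Since $\eta n\ge36\varepsilon^2n/d\ge36$, we have
$$1\le t\le2\varepsilon^2n/d\le\eta n/14\le b.\tag{4}$$

**The distribution.** Identify a shattered set with $[d]$. Under $\mathcal D_u$, the point is uniform on $[d]$ and the label of point $i$ has mean $u_i$. The $u_i$ are independent. With probability $1/3$ each, $u_i$ equals $-\varepsilon$, equals $\varepsilon$, or is uniform on $(-\varepsilon,\varepsilon)$. Let $\mathcal E$ be the learner's excess error, averaged over $u$. It suffices to show $\mathcal E=\Omega(\varepsilon)$.

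Given the seed and the unlabeled training points, the learner is a map $g:\{\pm1\}^n\to\{\pm1\}^d$ from label vectors to predictions. Let $y$ be the clean label vector.

Generate target $j$ as follows. Draw $x_j$ uniformly, and independently draw $s_j\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. If $s_j\ne0$, the label is $-s_j$. If $s_j=0$, the label is drawn afresh with mean $2u_{x_j}$. The target then has law $\mathcal D_u$. Define the adversary's payoff by
$$f(w)=\sum_{j=1}^ks_j\,g_{x_j}(w).$$
Write $i=x_1$, and let $f_0$ be $f$ with $s_1$ replaced by $0$.

Suppose the adversary submits a label vector $w^*$ determined by $y$ and $f$. The expected loss on the first target is
$$\tfrac12+\tfrac12\mathbb E[s_1g_i(w^*)]-\mathbb E\big[\mathbf 1[s_1=0]\,u_i\,g_i(w^*)\big],$$
whereas $\mathbb E\,\mathrm{opt}=\frac12-\mathbb E\big[\mathbf 1[s_1=0]\,|u_i|\big]$. By symmetry among the targets,
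$$\mathcal E\ge\frac{\mathbb Ef(w^*)}{2k}+\mathbb E\Big[|u_i|\,\mathbf 1[u_i\,g_i(w^*)<0]\ \Big|\ s_1=0\Big].\tag{5}$$
Both attacks below satisfy $f(w^*)\ge f(y)$. Since $\mathbb Ef(y)=0$, both terms of (5) are nonnegative for them.

**The greedy attack.** This attack maximizes $f$ within distance $7b$ of $y$. Call a label vector $v$ *exposed* if some $w$ within distance $7b$ of $v$ has $f_0(w)\ge f_0(v)+\lambda b$. This property does not depend on $s_1$, which is zero with probability $1/2$. Hence (5) gives
$$\mathcal E\ge\frac{\lambda b}{4k}\,\mathbb P(y\text{ is exposed}).\tag{6}$$

**The priced attack.** Started from $v$, this attack maximizes
$$f(w)-\lambda\operatorname{dist}(w,v)\qquad\text{subject to}\qquad\operatorname{dist}(w,v)\le5b,$$
breaking ties by a fixed order. Let $w_s(v)$ be its choice when $s_1=s$. Adding the optimality inequalities for $s=1$ and $s=-1$ shows that $g_i(w_1(v))\ge g_i(w_{-1}(v))$. Call $v$ *pivotal* if this inequality is strict. By (5) and symmetry,
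$$\mathcal E\ge\tfrac12\mathbb E\big[s_1g_i(w_{s_1}(y))\big]=\tfrac14\,\mathbb P(y\text{ is pivotal}).\tag{7}$$

**Lemma 7 (Switching).** *Let $v^-$ and $v^+$ be label vectors at distance one, with $g_i(w_0(v^-))=-1$ and $g_i(w_0(v^+))=1$. Let $W_a$ be the set of vectors within distance $a$ of both. Then either every vector in $W_b$ is exposed, or every vector in $W_t$ is pivotal.*

*Proof.* Suppose that $v^\circ\in W_b$ is not exposed. Let $V(v)$ be the optimal value of the priced attack from $v$ when $s_1=0$.

Take $v\in W_b$, so that $\operatorname{dist}(v,v^\circ)\le2b$. Then $w_0(v)$ is within distance $7b$ of $v^\circ$, and hence $f_0(w_0(v))<f_0(v^\circ)+\lambda b$. Also, $v^\circ$ is feasible from $v$, so $V(v)\ge f_0(v^\circ)-2\lambda b$. Together these give $\operatorname{dist}(w_0(v),v)<3b$.

It follows that $w_0(v)$ is feasible from every vector in $W_b$. Therefore $V$ is $\lambda$-Lipschitz on $W_b$.

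Now let $v\in W_t$, which is contained in $W_b$ by (4). Both $w_0(v^+)$ and $w_0(v^-)$ are feasible from $v$. When $s_1=0$, their values from $v$ are at least
$$V(v^\pm)-\lambda t\ge V(v)-2\lambda t=V(v)-1.$$
When $s_1=1$, the vector $w_0(v^+)$ thus has value at least $V(v)$, while every feasible $w$ with $g_i(w)=-1$ has value at most $V(v)-1$. So $g_i(w_1(v))=1$. Symmetrically, $g_i(w_{-1}(v))=-1$. ∎

**Sweeping one bias.** Generate the training labels from independent uniform thresholds in $[-1,1]$: an example at point $x$ has label $+1$ if its threshold is at most $u_x$. As $u_i$ increases from $-\varepsilon$ to $\varepsilon$, the label vector follows a path $y^0,\dots,y^R$ that changes one label per step. Here $\mathbb ER=\varepsilon n/d\ge1$.

Let $\mathcal G$ consist of this path, $g$, $x_1,\dots,x_k$, and $s_2,\dots,s_k$. It determines which vectors are exposed or pivotal, and it is independent of $(u_i,s_1)$. Given $\mathcal G$, the switching times are the order statistics of $R$ independent uniform variables in $(-\varepsilon,\varepsilon)$. A further uniform variable is equally likely to fall in each of the $R+1$ gaps. Thus
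$$\mathbb P(y=y^a\mid\mathcal G)\ge\frac1{3(R+1)}\qquad(0\le a\le R).\tag{8}$$

We may assume $\mathcal E\le\varepsilon/12$. For the priced attack, the second term of (5) gives
$$\mathcal E\ge\frac\varepsilon3\Big(\mathbb P\big[g_i(w_0(y^0))=1\big]+\mathbb P\big[g_i(w_0(y^R))=-1\big]\Big).$$
So with probability at least $3/4$, the prediction $g_i(w_0(\cdot))$ is $-1$ at the start of the path and $+1$ at its end. By Markov's inequality, $R+1\le M$ with probability at least $3/4$.

Both events hold with probability at least $1/2$, and then Lemma 7 applies to some step of the path. For $a\ge1$, the set $W_a$ contains at least $\min\{a,R+1\}$ vectors of the path. One of the lemma's two alternatives occurs, together with both events, with probability at least $1/4$. By (8),
$$\mathbb P(y\text{ is exposed})\ge\tfrac1{12}\min\{1,b/M\}
\quad\text{or}\quad
\mathbb P(y\text{ is pivotal})\ge\tfrac1{12}\min\{1,t/M\}.$$

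In the second case, $t/M\ge\varepsilon/5$, so (7) gives $\mathcal E\ge\varepsilon/240$. In the first case, (4) and (6) give
$$\mathcal E\ge\frac{b}{96\,tk}\min\Big\{1,\frac bM\Big\}
=\Omega\Big(\min\Big\{\frac{d\eta}{k\varepsilon^2},\ \frac{(d\eta)^2}{k\varepsilon^3}\Big\}\Big),$$
which is $\Omega(\varepsilon)$ by the choice of $\varepsilon$. Both attacks change at most $7b\le\eta n$ labels and nothing else. ∎

### 5.4 Proof of Theorem 4

**Part (a).** For $i\in[d]$, let $p_i=\mathbb P(x=i)$ and $b_i=\mathbb E[y\,\mathbf 1[x=i]]$. Let $\hat p_i,\hat b_i$ be their empirical versions, and put $v_i=\hat p_i+1/d$. Let $F_i$ be $\hat b_i/(\varepsilon v_i)$, clipped to $[-1,1]$. The learner predicts $+1$ at $i$ with probability $(1+F_i)/2$.

We have $\hat b_iF_i\ge|\hat b_i|-\varepsilon v_i$ and $\sum_iv_i=2$. Without poisoning, the excess error is therefore
$$\tfrac12\,\mathbb E\big[\|b\|_1-\langle b,F\rangle\big]\le\varepsilon+\mathbb E\|\hat b-b\|_1\le\varepsilon+\sqrt{d/n}.$$

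Use primes for the poisoned quantities. Since $|\hat b_i'|\le v_i'$,
$$|F_i'-F_i|\le\frac{|\hat b_i'-\hat b_i|+|\hat p_i'-\hat p_i|}{\varepsilon v_i},$$
and the numerators sum to at most $4\eta$. By Chebyshev's inequality, $v_i\ge(p_i+1/d)/2$ for all $i$, except with probability at most $4d^2/n$. On this event, poisoning adds at most
$$\frac{4d\eta}{k\varepsilon}\max_i\theta_iN_i$$
to the error, where $N_i$ is the number of targets at $i$ and $\theta_i=1/(1+dp_i)\le1$.

Now $\mathbb Ee^{\theta_iN_i}\le e^{2kp_i\theta_i}\le e^{2k/d}\le e^2$, so $\mathbb E\max_i\theta_iN_i\le\log d+2$. Taking $\varepsilon=\sqrt{d\eta\log d/k}$ and $n$ large proves (a).

**Part (b).** Let $A=\{\pm1\}^d$ and $\mathcal X=\{\pm1\}^A$. The class consists of the functions $h_a(x)=x(a)$ for $a\in A$. It has $2^d$ members and shatters the $d$ coordinate maps of $A$, so its VC dimension is $d$. Under the uniform distribution $\nu$ on $\mathcal X\times\{\pm1\}$, the losses of its members are independent fair bits.

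Put $\delta=(d\eta/k)^{1/3}$. We choose a small constant $c$, then a large constant $K$, and then $C$. By Lemma 6, we may assume $\eta\le\delta\le1/K$. Set
$$M=\lceil K\delta/\eta\rceil,\qquad\mu=M\eta/4,\qquad\beta=\sqrt{d/(Mk)}.$$
Then $K\delta/4\le\mu\le K\delta/2\le1/2$ and $\delta^2/(2K)\le\beta^2\le\delta^2/K$. For $C$ large, the assumption on $k$ gives $K\le M\le cd$.

For a batch $B$ of $k$ examples, define $z_B=(x_B,+1)$, where $x_B(a)=1$ exactly when $L_B(h_a)\ge\frac12+c\beta$. Thus a member of the class fits $z_B$ exactly when it does badly on $B$. Draw independent batches $B_0,\dots,B_M\sim\nu^k$, and let
$$\mathcal D=(1-\mu)\,\nu+\mu\,\mathrm{Unif}(z_{B_1},\dots,z_{B_M}).$$

By Stirling's formula, a fixed $h_a$ fits $z_{B_j}$ with probability at least $\exp(-O(1+kc^2\beta^2))$. It therefore fits all of $z_{B_1},\dots,z_{B_M}$ with probability at least $\exp(-O(cd))\ge2^{-d/2}$, for small $c$. These events are independent over $a$, and $d\ge K$. Hence
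$$\mathbb E\,\mathrm{opt}\le\frac{1-\mu}2+\mu\exp(-2^{K/2}).$$

Generate $Q$ from $B_0$ by replacing each example independently, with probability $\mu$, by a uniform choice among $z_{B_1},\dots,z_{B_M}$. The adversary replaces every training example drawn from the component $z_{B_1}$ by $z_{B_0}$. This takes $\mathrm{Bin}(n,\eta/4)$ replacements, so ignoring the budget changes the error by $o(1)$ as $n\to\infty$, uniformly over learners.

Let $\hat h\in\mathcal H$ be the learner's output. The $M$ batches $B_0,B_2,\dots,B_M$ are exchangeable jointly with $\hat h$. Let $\varphi$ be the common probability that $\hat h$ errs on $z_{B_j}$, for $j\ne1$.

Since $\mathbb E\exp\big(k(L_{B_j}(h_a)-\frac12)^2\big)\le2$, independence and Jensen's inequality give
$$\frac1M\,\mathbb E\max_a\sum_{j\ne1}\big(L_{B_j}(h_a)-\tfrac12\big)^2\le\frac{(d+M)\log2}{Mk}\le2\beta^2.$$
By exchangeability, $\mathbb E(L_{B_0}(\hat h)-\frac12)^2\le2\beta^2$. Split according to whether $\hat h$ fits $z_{B_0}$, and apply Cauchy–Schwarz:
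$$\mathbb EL_{B_0}(\hat h)-\tfrac12\ge(1-\varphi)c\beta-\beta\sqrt{2\varphi}\ge c\beta-3\beta\sqrt\varphi.$$

The replacements that turn $B_0$ into $Q$ are independent of $\hat h$ and the batches, so $\mathbb EL_Q(\hat h)\ge(1-\mu)\,\mathbb EL_{B_0}(\hat h)+\mu\varphi/2$. Up to $o(1)$, the average excess error is therefore at least
$$\frac{c\beta}2-3\beta\sqrt\varphi+\frac{\mu\varphi}2-\mu e^{-2^{K/2}}
\ \ge\ \delta\Big(\frac{c}{2\sqrt{2K}}-\frac{18}{K^2}-\frac K2e^{-2^{K/2}}\Big),$$
where we minimized over $\varphi$. For large $K$ this is $\Omega(\delta)=\Omega(\rho(d))$. ∎
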